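# Locating the hidden nodes of extreme learning machine in polynomial time with Gibbs samples of a product distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme learning machine (ELM) avoids searching for hidden nodes by drawing them at random. We show that Markov samples can make this search feasible. The inputs come from the systematic-scan Gibbs sampler of a known product distribution on $\mathbb R^d$, the labels are conditionally independent with an arbitrary regression function, and time is counted in exact real operations. The nodes are products of univariate functions from given $q$-dimensional spaces. In time $\mathrm{poly}(d,q,1/\epsilon)$ we compute a list of $\mathrm{poly}(1/\epsilon)$ nodes that comes within distance $O(\sqrt{\log(1/\epsilon)})$, in a coordinatewise angular metric, of every node having correlation $\epsilon$ with the labels. For Gaussian inputs and Fourier nodes with polynomially bounded real weights, polynomial time suffices for the Euclidean radius $\sqrt{(2+\tau)\log(1/\epsilon)}+4$ with any fixed $\tau>0$, and the constant 2 is optimal. The lists yield an ELM that competes with all Fourier networks with bounded hidden weights and bounded $\ell_1$ norm. Its cost is quasi-polynomial in general, and polynomial for weights on a regular grid. Obtaining the polynomial-time Gaussian results from independent samples would solve the learning with errors problem.

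*Keywords:* Extreme learning machine; Markov sampling; Generalization ability; List decoding

## 1. Introduction

Extreme learning machine (ELM) is a single-hidden layer network whose hidden nodes are drawn at random and whose output weights are fitted by least squares [13]. This avoids a nonconvex search, but in high dimension nodes chosen without the data cannot compete with the best ones [5]. Generalization bounds for independent and identically distributed (i.i.d.) samples are given in [17], and Yuan et al. [24] extended them to uniformly ergodic Markov chains. Their experiments, like those of [23,26], suggest that Markov samples can be better than independent ones. Their bound, however, only matches the i.i.d. rate, and it retains the approximation error of the random hidden layer. It is therefore natural to ask whether Markov samples can reveal the useful hidden nodes at polynomial cost.

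For the orthonormal characters of the Boolean cube, the algorithm of Goldreich–Levin and Kushilevitz–Mansour [11,14] lists all nodes with correlation $\epsilon$ in polynomial time. Its queries can be replaced by a cyclic random walk [21], and other computational benefits of random walks appear in [6,8]. Nodes with real weights are harder, since they form a continuum of nonorthogonal functions. They can be recovered from accurate queries when the target is itself a network [7,15].

For arbitrary labels, the query algorithm of [9] takes time $\mathrm{poly}(d)2^{\mathrm{poly}(1/\epsilon)}$ for one node with Gaussian inputs. The closest work to ours is that of Bakshi et al. [2], who cover the product states that overlap a given quantum state in time $d^{\mathrm{poly}(1/\epsilon)}$. Both papers find a nearly optimal node, and both give evidence that this is impossible in time polynomial in $1/\epsilon$.

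In this paper we show that all useful nodes can nevertheless be *located* in polynomial time, as accurately as the size of a list permits. We assume Gibbs samples of a known product distribution with conditionally independent labels, and we count exact real operations.

- Theorem 1 treats product nodes with factors in given finite-dimensional spaces. Its radius has the optimal order $\sqrt{\log(1/\epsilon)}$ and does not depend on $d$.
- Theorem 2 obtains the optimal constant for Gaussian inputs and Fourier nodes with bounded weights.
- Theorem 3 turns the lists into an ordinary single-hidden layer network. The cost is polynomial for weights on a regular grid, but only quasi-polynomial for real weights.

To our knowledge, Theorems 1 and 2 are new even when arbitrary queries are allowed.

We first compress the data into a tensor train, by adapting [2,14,19,21]. The plan of maintaining a cover while sweeping the coordinates comes from [2,14]. The new step, Lemma 3, stops errors from accumulating during the sweep. It shows that the gradient of a smoothed logarithm of a polynomial, taken at a random complex point, leads towards any place where the polynomial is large. Waiting for a Gaussian vector to be unusually correlated with the target is an idea from tensor decomposition [3,18], and tensors of logarithmic order are handled implicitly in [16].

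Section 2 gives the definitions. Section 3 proves the localization bounds. Section 4 derives the generalization bound and compares it with independent sampling. Section 5 concludes.

## 2. Preliminaries

Let $\rho$ be a distribution on $\mathbb R^d\times\{-1,1\}$ whose marginal $\rho_X=\mu_1\times\cdots\times\mu_d$ is known. Nothing is assumed about the regression function $f_\rho(x)=E(y|x)$. We work in the complex space $L^2_{\rho_X}$, with $\langle f,g\rangle=\int f\bar g\,d\rho_X$. The misclassification risk $\mathcal R$ and the Bayes risk $\mathcal R^*$ satisfy [25]

$$\mathcal R(\mathrm{sign}f)-\mathcal R^*\le\|f-f_\rho\|.\tag{1}$$

**Definition 1.** A sequence $\mathbf z=\{(x^{(t)},y^{(t)})\}_{t=1}^m$ consists of *Gibbs samples* if $x^{(t)}$ is obtained from $x^{(t-1)}$ by redrawing coordinate $j\equiv t\pmod d$ independently from $\mu_j$. The point $x^{(0)}$ is arbitrary. Given the inputs, the labels are independent with laws $\rho(\cdot|x^{(t)})$.

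The transition kernel is periodic in time. After $d$ steps the state has law $\rho$ from every starting point, so the chain is uniformly ergodic. The learner only observes the chain.

The Fourier node with weight $\alpha\in\mathbb R^d$ is $\phi_\alpha(x)=e^{\mathrm i\alpha\cdot x}$, and we write $\hat f(\alpha)=\langle f,\phi_\alpha\rangle$. Fourier nodes and Gaussian radial nodes are both products of univariate functions. Accordingly, let $V_j\subset L^2_{\mu_j}$ have a given real orthonormal basis of at most $q$ functions, and put $V=V_1\otimes\cdots\otimes V_d$.

**Definition 2.** A *product node* is a function $v(x)=\prod_jv_j(x_j)$ with $v_j\in V_j$ and $\|v_j\|=1$. For two product nodes,

$$\mathrm{dist}(u,v)^2=\sum_j\bigl(1-|\langle u_j,v_j\rangle|^2\bigr).$$

This sum equals $\frac12\sum_j\|u_ju_j^*-v_jv_j^*\|_{HS}^2$, so dist satisfies the triangle inequality. It can be as large as $\sqrt d$.

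A *tensor train* of rank $r$ is a scalar function $G_1(x_1)\cdots G_d(x_d)$, where the matrices $G_j$ have at most $r$ rows and columns and entries in explicit finite-dimensional spaces [19]. Sums, inner products and coordinatewise linear maps of tensor trains are computed in polynomial time by matrix multiplication. If the entries are polynomials, the terms of total degree above $N$ can be deleted by recording the accumulated degree in the matrix index. This multiplies the rank by at most $N+1$.

For an entire function $B(w)=\sum_ab_aw^a$ on $\mathbb C^D$, the Fock norm is given by

$$\|B\|_F^2=E|B(g)|^2=\sum_aa!\,|b_a|^2,$$

where $g$ has independent standard complex Gaussian coordinates with $E|g_l|^2=1$.

Arithmetic, elementary functions, random draws, and evaluations of the basis functions and of the characteristic functions of the $\mu_j$ have unit cost. Eigendecompositions have polynomial cost. Rounding errors are not analyzed. The letter $C$ denotes constants, which are absolute unless stated otherwise.

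## 3. Localization bound

The first lemma replaces the data by an explicit function. It is a sampled form of the tensor-train decomposition, and its proof is in the Appendix.

**Lemma 1.** *For $0<\epsilon,\delta<1$, using $\mathrm{poly}(d,q,1/\epsilon,1/\delta)$ Gibbs samples and time, one can compute a tensor train $h\in V$ with $\|h\|\le1$ such that, with confidence $1-\delta$, $|\langle f_\rho-h,v\rangle|\le\epsilon$ for all product nodes $v$.*

The second lemma keeps the lists short.

**Lemma 2.** *Let $A_1,\dots,A_p$ be contractions defined on a Hilbert space, and let $\|h\|\le1$. If $\|A_ih\|^2\ge\sigma>0$ for all $i$ and $\|A_iA_k^*\|\le\sigma/2$ for $i\ne k$, then $p\le2/\sigma$.*

**Proof.** The sum $\sum_i\|A_ih\|^2$ is at most the norm of the block matrix $(A_iA_k^*)$. Hence $p\sigma\le1+p\sigma/2$. □

We now give the main tool. Gradients are taken on $\mathbb C^D$ with the real inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$.

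**Lemma 3.** *Let $\|B\|_F\le1$, and let $P$ be the Taylor polynomial of $B$ of degree $N\ge1$. For a standard complex Gaussian vector $g$, set*

$$P_g(w)=P\Bigl(\frac{g+w}{\sqrt2}\Bigr),\qquad L(g)=\log\|P_g\|_F^2,\qquad\omega=\frac{\nabla L(g)}{2\sqrt N},$$

*with $\omega=0$ if $P=0$. Then $|\omega|\le1$. If $0<\gamma\le1$, $|\xi|^2\le N/6$ and $|B(\xi)|\ge2e^{\gamma N}$, then*

$$Prob\Bigl\{\mathrm{Re}\langle\omega,\xi\rangle\ge\frac{\gamma\sqrt N}2\Bigr\}\ge\frac{\gamma^2e^{-N}}9.\tag{2}$$

**Proof.** Suppose $P\ne0$, so that $P_g\neq0$ for every $g$. The derivative of $L$ in a direction $\zeta$ is

$$\frac{2\,\mathrm{Re}\langle\sum_l\zeta_l\partial_lP_g,P_g\rangle_F}{\|P_g\|_F^2}.\tag{3}$$

The coefficient formula for the norm gives $\sum_l\|\partial_lP_g\|_F^2\le N\|P_g\|_F^2$. Hence $|\nabla L|\le2\sqrt N$ everywhere.

Now let $\xi$ satisfy the hypotheses. By the Cauchy–Schwarz inequality,

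$$|B(\xi)-P(\xi)|^2\le\sum_{l>N}\frac{|\xi|^{2l}}{l!}\le\sum_{l>N}(e/6)^l\le1,$$

so $|P(\xi)|\ge e^{\gamma N}$.

If $g'$ is an independent copy of $g$, then $(g+g')/\sqrt2$ is again standard. Two applications of Jensen's inequality therefore give

$$EL(g)\le\log\|P\|_F^2\le0,\qquad EL(g+\sqrt2\xi)\ge E\log|P(\xi+g)|^2.$$

The law of $g$ is invariant under multiplication by $e^{\mathrm i\theta}$, and $s\mapsto\log|P(\xi+sg)|$ is subharmonic on $\mathbb C$. Averaging over $\theta$ shows that the last expectation is at least $\log|P(\xi)|^2\ge2\gamma N$.

By the mean value theorem there is $t\in[0,\sqrt2]$ such that $Z=\mathrm{Re}\langle\nabla L(g+t\xi),\xi\rangle$ has mean at least $\sqrt2\gamma N$. Since $Z\le2\sqrt N|\xi|\le N$, we get

$$Prob\{Z\ge\gamma N\}\ge(\sqrt2-1)\gamma\ge\gamma/3.$$

The density of $g+t\xi$ with respect to the law of $g$ has second moment $e^{2t^2|\xi|^2}\le e^N$. The Cauchy–Schwarz inequality transfers the last bound to $t=0$ and gives (2). □

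The bound (2) does not depend on $D$. If $P$ is a tensor train, (3) computes $\omega$ in polynomial time, although $P$ may have a superpolynomial number of coefficients.

**Lemma 4.** *For every integer $\Lambda\ge1$ there is $C=C(\Lambda)$ with the following property. Given an integer $K\ge1$, a tensor train $T\in V_1\otimes\cdots\otimes V_j$ of norm one and a product node $u$ on these coordinates, one can run a random walk of $C$ steps from $u$, in time polynomial in $K$ and the size of $T$. For each product node $v$ with*

$$|\langle v,T\rangle|\ge e^{-K},\qquad\mathrm{dist}(u,v)^2\le\Lambda K,$$

*the walk visits a node $u'$ with $\mathrm{dist}(u',v)^2\le6K$ with probability at least $e^{-CK}$.*

**Proof.** Put $N=96\Lambda K$ and $\gamma=1/(96\Lambda)$. At the current node $u$, define

$$B(w)=\Bigl\langle\bigotimes_{l\le j}(u_l+w_l),T\Bigr\rangle,\qquad w_l\in V_l\ominus\mathbb Cu_l.$$

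In orthonormal coordinates, $B$ is a tensor train with square-free monomials, and $\|B\|_F=\|T\|=1$.

One step of the walk is as follows. Draw $\omega=(\omega_l)$ as in Lemma 3. Let $J=\{l:|\omega_l|>\gamma/\sqrt N\}$, so that $|J|\le N/\gamma^2$. Multiply the blocks $\omega_l$, $l\in J$, by independent random signs to get $\omega'$. Put $p=\gamma\sqrt N\omega'/24$, and replace each $u_l$ by $(u_l+p_l)/\|u_l+p_l\|$.

Firstly, we introduce a potential. Choose the phase of $v_l$ so that $c_l=\langle v_l,u_l\rangle\ge0$, and set

$$r_l=v_l-c_lu_l,\qquad\xi^0_l=\frac{r_l}{\max(c_l,1/2)},\qquad k=\mathrm{dist}(u,v)^2=\sum_l|r_l|^2.$$

Let $\psi:\mathbb R\to\mathbb R$ satisfy $\psi(1)=0$ and $\psi'(c)=-1/\max(c,1/2)$, and put $\Phi=\sum_l\psi(c_l)$. On $[0,1]$ we have $1-c\le\psi(c)\le2(1-c)$, so $k/2\le\Phi\le2k$.

The new overlap $c_l'\le1$ satisfies $c_l'\sqrt{1+|p_l|^2}=|c_l+\langle r_l,p_l\rangle|$. Therefore

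$$c_l'\ge c_l+\mathrm{Re}\langle r_l,p_l\rangle-|p_l|^2/2.$$

The function $\psi$ is decreasing and 2-Lipschitz, and $\psi'$ is 4-Lipschitz. Consequently the new potential satisfies

$$\Phi'\le\Phi-\mathrm{Re}\langle p,\xi^0\rangle+3|p|^2.\tag{4}$$

Secondly, suppose that $6K<k\le4\Lambda K$. We find a point at which $B$ is large. Call $l$ *far* if $c_l<1/2$. If $l$ is not far, then $v_l=c_l(u_l+\xi_l^0)$. If $l$ is far, then

$$v_l=\tfrac12(c_l+\tfrac12)(u_l+\xi_l^0)+\tfrac12(c_l-\tfrac12)(u_l-\xi_l^0),$$

and the absolute values of the two coefficients add up to $1/2$. Expand $\langle v,T\rangle$ accordingly. We obtain signs $s_l$, equal to 1 unless $l$ is far, such that $\xi=(s_l\xi_l^0)$ satisfies

$$|B(\xi)|\ge e^{-K}\prod_l\max(c_l,\tfrac12)^{-1}\ge e^{k/2-K}\ge2e^K=2e^{\gamma N}.$$

Also $|\xi|^2\le4k\le N/6$, so Lemma 3 applies.

Lastly, with probability at least $\gamma^2e^{-N}2^{-N/\gamma^2}/9$, the event in (2) occurs and the random signs agree with $s_l$ on $J$. There are at most $4k/3\le N/18$ far indices, and $|\xi_l^0|\le2$. On this event,

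$$\mathrm{Re}\langle\omega',\xi^0\rangle\ge\frac{\gamma\sqrt N}2-\frac N{18}\cdot\frac{4\gamma}{\sqrt N}\ge\frac{\gamma\sqrt N}4.$$

By (4), $\Phi$ then decreases by at least $\gamma^2N/192=\gamma K/192$.

Initially $\Phi\le2\Lambda K$, so $k\le4\Lambda K$ holds throughout a run of such successful steps. Since $\Phi\ge0$, at most $384\Lambda/\gamma$ of them are needed to reach $k\le6K$. Multiplying their conditional probabilities proves the lemma. □

For a product node $u$ on the first $j$ coordinates, define

$$A_u=\bigotimes_{l\le j}\tfrac12(I+u_lu_l^*)\otimes I.$$

We call $\|A_uh\|^2$ the *score* of $u$. The algorithm is given in Table 1, with $M$ specified in the next proof.

**Table 1.** Localization algorithm for a tensor train $h\neq 0$.

| Step | Operation |
|---|---|
| 1 | Put $K=\lceil\log(4/\epsilon)\rceil$ and $\mathcal L_0=\{1\}$. For $j=1,\dots,d$, perform Steps 2–4. |
| 2 | Multiply each member of $\mathcal L_{j-1}$ by a fixed unit vector of $V_j$. Write $h=\sum_aT_a\otimes e_a$ in the product basis $e_a$ of $V_{j+1}\otimes\cdots\otimes V_d$. |
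| 3 | For each extended member, repeat $M$ times: draw $a$ with probability proportional to $\Vert T_a\Vert^2$, and run the walk of Lemma 4 for $T_a/\Vert T_a\Vert$ with $\Lambda=136$. Collect all visited nodes. |
| 4 | Discard the nodes with score below $e^{-20K}$. Let $\mathcal L_j$ be a maximal subset of the rest whose pairwise squared distances exceed $84K$. |
| 5 | Output $\mathcal L_d$. |

The multi-index $a$ is drawn one coordinate at a time, since its marginal probabilities are squared norms of tensor trains.

**Proposition 1.** *Let $h\in V$ be a tensor train of rank $r$ with $\|h\|\le1$, and let $0<\epsilon,\delta\le1/2$. In time $\mathrm{poly}(d,q,r,1/\epsilon,\log(1/\delta))$ one can compute at most $\epsilon^{-C}$ product nodes such that, with confidence $1-\delta$, every product node $v$ with $|\langle h,v\rangle|\ge\epsilon$ is within distance $C\sqrt{\log(1/\epsilon)}$ of one of them.*

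**Proof.** We may assume $h\ne0$. We first bound the list size. For two rank-one projections $Q,Q'$ whose ranges have overlap $c$,

$$\tfrac14\|(I+Q)(I+Q')\|\le\tfrac14\bigl(1+(1+c)+c\bigr)\le e^{-(1-c^2)/4}.$$

Hence $\|A_uA_{u'}\|\le e^{-\mathrm{dist}(u,u')^2/4}$. Lemma 2 gives $|\mathcal L_j|\le2e^{20K}$.

Take an $\epsilon/(2d)$-net of each unit sphere of $V_j$, and let $\mathcal N$ be the set of products of net points. Then $\log|\mathcal N|\le Cdq\log(d/\epsilon)$. Call $v\in\mathcal N$ a *target* if $|\langle h,v\rangle|\ge2e^{-K}$. Every node in the statement is within distance 1 of a target.

We show by induction that, for every target $v$, the list $\mathcal L_j$ contains $u$ with $\mathrm{dist}(u,v_{\le j})^2\le135K$. Assume this for $j-1$. After Step 2, some member is within squared distance $136K$ of $v_{\le j}$.

The Cauchy–Schwarz inequality gives $\sum_a|\langle T_a,v_{\le j}\rangle|^2\ge4e^{-2K}$. The indices with $|\langle T_a,v_{\le j}\rangle|<e^{-K}\|T_a\|$ contribute at most $e^{-2K}$ to this sum. So the other indices are drawn with probability at least $e^{-2K}$. By Lemma 4, each trial visits a node $u'$ with $\mathrm{dist}(u',v_{\le j})^2\le6K$ with probability at least $e^{-CK}$. Take $M=\lceil e^{CK}\log(d|\mathcal N|/\delta)\rceil$. Then such a node is visited for all targets, except with probability $\delta/d$.

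For this node,

$$\|A_{u'}^{-1}v\|^2=\prod_{l\le j}\bigl(1+3(1-|\langle u_l',v_l\rangle|^2)\bigr)\le e^{18K}.$$

Since $\langle h,v\rangle=\langle A_{u'}h,A_{u'}^{-1}v\rangle$, its score is at least $e^{-20K}$, and it is not discarded. By maximality, $\mathcal L_j$ has a member within distance $\sqrt{84K}+\sqrt{6K}\le\sqrt{135K}$ of $v_{\le j}$. This closes the induction. □

We can now state the main result.

**Theorem 1.** *Let $\rho_X$ be a known product distribution, and let $0<\epsilon,\delta\le1/2$. Using $\mathrm{poly}(d,q,1/\epsilon,1/\delta)$ Gibbs samples and time, one can compute a list $\mathcal L$ of at most $\epsilon^{-C}$ product nodes such that, with confidence $1-\delta$, every product node $v$ satisfies*

$$|\langle f_\rho,v\rangle|\ge\epsilon\quad\Longrightarrow\quad\min_{u\in\mathcal L}\mathrm{dist}(u,v)^2\le C\log(1/\epsilon).$$

**Proof.** Apply Lemma 1 and then Proposition 1, both with $\epsilon/2$ and $\delta/2$. □

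For Gaussian inputs, Lemma 3 can be applied to the weights themselves. This gives a Euclidean radius with the optimal constant.

**Theorem 2.** *Fix $0<\tau\le1$. Let $\rho_X=N(0,I_d)$, $R\ge1$ and $0<\epsilon,\delta\le1/2$. Using $(dR/(\epsilon\delta))^{C(\tau)}$ Gibbs samples and time, one can compute a list $\mathcal A\subset\mathbb R^d$ such that, with confidence $1-\delta$, every $\alpha\in\mathbb R^d$ with $|\alpha|\le R$ satisfies*

$$|\hat f_\rho(\alpha)|\ge\epsilon\quad\Longrightarrow\quad\min_{a\in\mathcal A}|a-\alpha|\le\sqrt{(2+\tau)\log(1/\epsilon)}+4.$$

**Proof.** Let $V_j$ consist of the polynomials of degree below $q$. The squared moduli of the Hermite coefficients of $e^{\mathrm i\alpha_jx_j}$ are Poisson probabilities with mean $\alpha_j^2$. So the projection of $\phi_\alpha$ onto $V$ has squared error at most $de^{R^2}2^{-q}$. Choose $q=O(R^2+\log(d/\epsilon))$ to make this at most $(\epsilon/4)^2$. The projection is a multiple of a product node, with factor at most one. Lemma 1 with accuracy $\epsilon/4$ thus gives $h$ with $|\hat h(\alpha)-\hat f_\rho(\alpha)|\le\epsilon/2$ for all $|\alpha|\le R$.

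Put $K=\lceil\log(8/\epsilon)\rceil$. Call a point $\alpha$ of a fixed $\epsilon/4$-net of the ball a *target* if $|\hat h(\alpha)|\ge2e^{-K}$. Since $\|\phi_\alpha-\phi_{\alpha'}\|\le|\alpha-\alpha'|$, every weight in the statement is within $\epsilon/4$ of a target. The net can be taken with logarithmic size $O(d\log(R/\epsilon))$.

Firstly, we construct a walk. Let $T$ be a polynomial tensor train of norm one with $|\hat T(\alpha)|\ge e^{-K}$, and let $k=|a-\alpha|^2\le108K$. Define

$$B(w)=E\bigl[T(x)e^{-\mathrm ia\cdot x}e^{w\cdot x-w\cdot w/2}\bigr].$$

This is the Bargmann transform of $T\phi_{-a}$ [4]. It maps the orthonormal Hermite basis to the normalized monomials, so $\|B\|_F=1$. It acts coordinatewise, so its Taylor polynomials are computable tensor trains.

Put $N=648K$, $\gamma=\tau/1296$ and $\xi=-\mathrm i(\alpha-a)$. Then $|\xi|^2\le N/6$. If $k>(2+\tau)K+2$, then

$$|B(\xi)|=e^{k/2}|\hat T(\alpha)|\ge2e^{\gamma N}.$$

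Draw $\omega$ as in Lemma 3 and move $a$ to $a-\frac12\gamma\sqrt N\,\mathrm{Im}\,\omega$. We have $\mathrm{Re}\langle\omega,\xi\rangle=-\mathrm{Im}\,\omega\cdot(\alpha-a)$. So on the event in (2), $k$ decreases by at least $\gamma^2N/4$. A walk of $C(\tau)$ steps therefore reaches $k\le(2+\tau)K+2$ with probability at least $e^{-C(\tau)K}$.

Secondly, we change the scale. For $0<\eta\le1$, draw $x_0\sim N(0,I_d)$ and put

$$T(x)=h(\sqrt{1-\eta}\,x_0+\sqrt\eta\,x).$$

Then $E\|T\|^2\le1$, and every target satisfies $E|\hat T(\sqrt\eta\alpha)|\ge|\hat h(\alpha)|\ge2e^{-K}$. Let $G$ be the event that $|\hat T(\sqrt\eta\alpha)|>e^{-K}\|T\|$. By the Cauchy–Schwarz inequality, $2e^{-K}\le e^{-K}+\sqrt{Prob(G)}$, so $Prob(G)\ge e^{-2K}$.

Given a list, we run the walk for $T/\|T\|$ from $\sqrt\eta a$ for each member $a$, and divide the visited points by $\sqrt\eta$. We repeat this polynomially many times with fresh $x_0$. A union bound over the net gives the following, with failure probability as small as required. If each target has a listed point with $\eta|a-\alpha|^2\le108K$, then each target has a visited point with

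$$\eta|a-\alpha|^2\le(2+\tau)K+2\le5K.\tag{5}$$

Thirdly, for $\eta\le1/2$ we prune by the score $S(a)=E_{x_0}|\hat T(\sqrt\eta a)|^2$. It is the squared norm of a tensor train in $x_0$, so it is computable. Given $x'=\sqrt{1-\eta}\,x_0+\sqrt\eta\,x$, the vector $x_0$ has law $N(\sqrt{1-\eta}\,x',\eta I_d)$. Hence

$$E\bigl[h(x')e^{-\mathrm ia\cdot x'}e^{-\mathrm i(\alpha-a)\cdot x_0/\sqrt{1-\eta}}\bigr]=\hat h(\alpha)\exp\Bigl\{-\frac{\eta|\alpha-a|^2}{2(1-\eta)}\Bigr\}.$$

Conditioning on $x_0$ bounds the modulus of the left side by $\sqrt{S(a)}$. Thus the point in (5) has score at least $e^{-12K}$.

Among the visited points with at least this score, keep a maximal subset with $\eta|a-a'|^2>26K$ for all pairs. Apply Lemma 2 to the operators that integrate a function of $(x_0,x)$ against $\overline{\phi_{\sqrt\eta a}(x)}$. They satisfy $\|A_aA_{a'}^*\|=e^{-\eta|a-a'|^2/2}$, so at most $2e^{12K}$ points remain. Each target has a remaining point with

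$$\eta|a-\alpha|^2\le(\sqrt5+\sqrt{26})^2K\le54K.$$

We may therefore continue with $2\eta$.

Lastly, start from the list $\{0\}$ and the largest power of two $\eta\le\min(1/2,R^{-2})$. After $O(\log(2R))$ rounds we reach $\eta=1$, where we output all visited points without pruning. By (5), the radius is at most $\sqrt{(2+\tau)K+2}+\epsilon/4$, which is below the stated bound. □

The radii cannot be improved, whatever the running time.

**Proposition 2.** *Let $f_\rho\equiv1$ and $0<\epsilon\le1/2$.*

*(i) In Theorem 2 with $R^2\ge2\log(1/\epsilon)$, the radius $\sqrt{(2-\tau)\log(1/\epsilon)}$ requires a list of at least $e^{\tau d/4}$ points.*

*(ii) In Theorem 1 for the uniform distribution on $\{-1,1\}^d$, with $V_j=L^2_{\mu_j}$ and $d\ge4\log(1/\epsilon)$, a squared radius below $\frac18\log(1/\epsilon)$ requires at least $e^{d/8}$ nodes.*

**Proof.** In (i), $\hat f_\rho(\alpha)=e^{-|\alpha|^2/2}$, so the list must cover a ball of radius $\sqrt{2\log(1/\epsilon)}$. Comparing volumes gives the bound.

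In (ii), choose $\theta\in(0,\pi/2)$ with $\cos^d\theta=\epsilon$. Then $\sin^22\theta\ge2\log(1/\epsilon)/d$. There are at least $e^{d/8}$ sign vectors $s$ with pairwise Hamming distances at least $d/4$. The nodes $\phi_{\theta s}$ have correlation $\epsilon$, and their pairwise squared distances are at least $\frac12\log(1/\epsilon)$. No listed node can cover two of them. □

## 4. Generalization bound

A listed node need not itself correlate with the labels. We therefore build the hidden layer from its neighbors. For a finite set $\mathcal G=-\mathcal G\subset\mathbb R$ of admissible weights, let

$$\mathcal M(\mathcal G)=\Bigl\{\sum_{i=1}^n\beta_i\cos(\alpha_i\cdot x+b_i):n\ge1,\ \alpha_i\in\mathcal G^d,\ \beta_i,b_i\in\mathbb R\Bigr\}.$$

Let $\|f\|_{\ell_1}$ be the infimum of $\sum_i|\beta_i|$ over such representations of $f$.

**Definition 3.** The set $\mathcal G$ is *$\kappa$-regular* if, for every $j$, the Gram matrix of $\{e^{\mathrm iax_j}\}_{a\in\mathcal G}$ in $L^2_{\mu_j}$ has operator norm at most $\kappa$, and its off-diagonal entries have squared modulus at most $1-1/\kappa$.

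For standard Gaussian inputs the entries are $e^{-(a-a')^2/2}$. So every finite symmetric subset of a grid with step at least $b>0$ is $\kappa$-regular, with $\kappa$ depending only on $b$.

**Theorem 3.** *Let $\rho_X$ be a known product distribution, and let $0<\lambda,\delta\le1/2$. From Gibbs samples one can compute $f_{\mathbf z}\in\mathcal M(\mathcal G)$ such that, with confidence $1-\delta$,*

$$\|f_{\mathbf z}-f_\rho\|^2\le\lambda+\inf_{f\in\mathcal M(\mathcal G)}\bigl\{\|f-f_\rho\|^2+\lambda\|f\|_{\ell_1}\bigr\}.\tag{6}$$

*The number of samples, the number of hidden nodes and the time are at most*

*(i) $(d|\mathcal G|/(\lambda\delta))^{C\log(1/\lambda)}$ in general;*

*(ii) $(d|\mathcal G|/(\lambda\delta))^{C(\kappa)}$ if $\mathcal G$ is $\kappa$-regular.*

*If $Ex_j^2\le1$ for all $j$ and $\mathcal G=\frac\lambda{14d}\mathbb Z\cap[-R,R]$, then (6) also holds, at cost (i), with the infimum over networks with arbitrary real weights in $[-R,R]^d$.*

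**Proof.** Put $\epsilon=\lambda/14$ and $V_j=\mathrm{span}\{e^{\mathrm iax_j}:a\in\mathcal G\}$. Let $\Delta/2$ be the radius in Proposition 1. Set

$$s=\lceil\log_2(e^{\Delta^2}/\epsilon^2)\rceil\ \text{ in case (i)},\qquad s=\lceil\kappa\Delta^2\rceil\ \text{ in case (ii)}.$$

Let $\epsilon'=2^{-s}\epsilon/3$, which is polynomial in $\epsilon$ for fixed $\kappa$. Obtain $h$ from Lemma 1 with accuracy $\epsilon'$.

We construct increasing symmetric sets $\mathcal A_t\subset\mathcal G^d$, starting from $\mathcal A_0=\emptyset$. Let $p_t$ be the projection of $f_\rho$ onto the span $\mathcal H_t$ of the nodes $\phi_a$, $a\in\mathcal A_t$. Estimate its coefficients in a real orthonormal basis by sample means over $m'$ fresh samples taken $d$ steps apart. The estimate $g_t$ satisfies $E\|g_t-p_t\|^2\le|\mathcal A_t|/m'$. We choose $m'$ so that $\|g_t-p_t\|\le\epsilon'$ with high confidence. There will be $O(\epsilon^{-2})$ rounds, and we divide $\delta$ among all the random steps.

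Apply Proposition 1 to $(h-g_t)/3$. Round each listed node, coordinate by coordinate, to the nearest $\phi_a$ with $a\in\mathcal G^d$, and call $a$ a *center*. Suppose that $\alpha\in\mathcal G^d$ satisfies

$$|\langle f_\rho-p_t,\phi_\alpha\rangle|\ge6\epsilon.\tag{7}$$

Then $|\langle h-g_t,\phi_\alpha\rangle|\ge3\epsilon$, so $\mathrm{dist}(\phi_a,\phi_\alpha)\le\Delta$ for some center $a$.

For a center $a$ and $b\in\mathcal G^d$, define a product $r_b$ as follows. Its $l$th factor is $e^{\mathrm ia_lx_l}$ if $b_l=a_l$. Otherwise we call $l$ a *change*, and the factor is the component of $e^{\mathrm ib_lx_l}$ orthogonal to $e^{\mathrm ia_lx_l}$. Then $\|r_b\|\le1$, and there is an orthogonal expansion

$$\phi_\alpha=\sum_{b:\ b_l\in\{a_l,\alpha_l\}}c_br_b,\qquad|c_b|\le1.\tag{8}$$

We select a set $\mathcal B$ of vectors $b$ for each center.

In case (i), $\mathcal B$ contains all $b$ with at most $s$ changes, so $|\mathcal B|\le(1+d|\mathcal G|)^s$. The squared norms of the terms in (8) form a product distribution on sets of changes, whose mean size is at most $\Delta^2$. The terms outside $\mathcal B$ therefore have total squared norm at most $e^{\Delta^2}2^{-s}\le\epsilon^2$.

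In case (ii), $\mathcal B$ contains those $b$ with at most $s$ changes and $|\langle h-g_t,r_b\rangle|\ge\epsilon'$. We find them by extending prefixes as in [14]. A prefix with at most $s$ changes is kept if the partial inner product of $h-g_t$ with its factors has norm at least $\epsilon'$. This norm cannot increase under extension. Prefixes with different sets of changes are orthogonal, and those with a fixed set have a Gram matrix of norm at most $\kappa^s$. Hence at most $9\kappa^s/\epsilon'^2$ prefixes of each length are kept.

In this case regularity also shows that $\alpha$ and $a$ differ in at most $s$ coordinates. So (8) has at most $2^s$ terms, and each term outside $\mathcal B$ satisfies $|\langle f_\rho-p_t,r_b\rangle|\le3\epsilon'$.

To form $\mathcal A_{t+1}$, add all $\pm b'$ with $b'_l\in\{a_l,b_l\}$ for every $l$, where $a$ ranges over the centers and $b$ over the corresponding $\mathcal B$. Let $\tilde v$ be the part of (8) indexed by $\mathcal B$. In both cases,

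$$\tilde v\in\mathcal H_{t+1},\qquad\|\tilde v\|\le1,\qquad|\langle f_\rho-p_t,\phi_\alpha-\tilde v\rangle|\le\epsilon.$$

Thus (7) implies $\|p_{t+1}-p_t\|\ge5\epsilon$, and hence $\|g_{t+1}-g_t\|\ge3\epsilon$.

Stop at the first $t$ with $\|g_{t+1}-g_t\|<3\epsilon$, and output $f_{\mathbf z}=g_t$. Every earlier round increases $\|p_t\|^2$ by at least $\epsilon^2$, so $t\le\epsilon^{-2}$. This gives the stated costs.

At the end, no $\alpha\in\mathcal G^d$ satisfies (7). Under the hypothesis of the last assertion, every $\phi_\alpha$ with $\alpha\in[-R,R]^d$ is within $\epsilon$ of a grid node in $L^2_{\rho_X}$. So in either setting, each competing network satisfies $|\langle f_\rho-p_t,f\rangle|\le7\epsilon\|f\|_{\ell_1}$. Since $f_\rho-p_t$ is orthogonal to $\mathcal H_t$,

$$\|f_{\mathbf z}-f_\rho\|^2\le\|p_t-f_\rho\|^2+\epsilon^2\le\|f-f_\rho\|^2+14\epsilon\|f\|_{\ell_1}+\epsilon^2.$$

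This proves (6). □

Combining (6) with (1) bounds the classification error.

**Corollary 1.** *Under the conditions of Theorem 3, with confidence $1-\delta$,*

$$\mathcal R(\mathrm{sign}f_{\mathbf z})-\mathcal R^*\le\Bigl(\lambda+\inf_{f\in\mathcal M(\mathcal G)}\{\|f-f_\rho\|^2+\lambda\|f\|_{\ell_1}\}\Bigr)^{1/2}.$$

The infimum here ranges over all choices of hidden weights, whereas in [24] it ranges over one random hidden layer.

We finally compare with independent sampling. Let $p\le\mathrm{poly}(d)$ be a modulus. The learning with errors (LWE) problem with a short secret asks one to distinguish uniform pairs in $\mathbb Z_p^d\times\mathbb Z_p$ from pairs $(a,b)$ with $a$ uniform and $b=a\cdot s+e\bmod p$. Here $s\in\mathbb Z^d$ is fixed, the errors are i.i.d., and $\|s\|_1+|e|\le p/100$. For suitable parameters this is a standard hard problem [1,20]. The next statement adapts the reductions in [10,12,22].

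**Proposition 3.** *An algorithm that achieves Theorem 2, or Theorem 3(ii) for standard Gaussian inputs, from i.i.d. samples solves this LWE problem at polynomial cost.*

**Proof.** Given $(a,b)$, draw each $x_l$ from $N(0,1)$ conditioned on $dx_l\bmod1\in[a_l/p,(a_l+1)/p)$. Then $x$ is standard Gaussian up to an exponentially small error in total variation. Draw $y\in\{-1,1\}$ with mean $\cos(2\pi b/p)$.

For uniform pairs, $f_\rho=0$. For LWE pairs, $|f_\rho(x)-\cos(\alpha\cdot x)|\le0.07$ with $\alpha=2\pi ds$. In the latter case $|\hat f_\rho(\alpha)|\ge1/4$, so Theorem 2 lists a point within a constant distance of $\alpha$. For large $d$, rounding recovers $s$, which can be checked on fresh pairs.

Alternatively, apply Theorem 3(ii) with $\mathcal G=2\pi d\{-p,\dots,p\}$ and $\lambda=0.1$. For LWE pairs, $\|f_\rho\|^2\ge0.4$ and $\|f_{\mathbf z}-f_\rho\|^2\le0.21$. So $f_{\mathbf z}$, clipped to $[-1,1]$, has square risk at most $0.81$. For uniform pairs every predictor has risk at least 1. Fresh samples distinguish the two cases. □

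A chain produced at polynomial cost by accepting and rejecting i.i.d. samples, such as the sampler of [24], is also subject to Proposition 3. The advantage in Theorems 1–3 comes from the local moves of the chain.

## 5. Conclusion

For Gibbs samples of a known product distribution, we have shown that all product nodes correlated with the labels can be located in polynomial time. The radius has the optimal order, and it has the optimal constant for Fourier nodes with Gaussian inputs. The polynomial exponents are large, and we make no claim of practical efficiency. We have not obtained a network of polynomial size in polynomial time for unrestricted real weights. Whether this is possible, and whether localization extends beyond product distributions, remain open here.

## Appendix

**Proof of Lemma 1.** Split the trajectory into windows of $2d$ steps. For $1\le j<d$, let $(x,y)$ and $(x',y')$ be the samples at positions $d$ and $d+j$ of a window. Their inputs agree after coordinate $j$, and their first $j$ coordinates are independent. Samples so taken from different windows are independent. Put $r=\lceil6d/(\delta\epsilon^2)\rceil$ and $M=r^4q^2$, and use $M$ fresh windows for each of the $d$ stages below.

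Let $U_0$ be the constants. Given $U_{j-1}$ of dimension at most $r$, let $w_j$ be the vector of real orthonormal product basis functions of $W_j=U_{j-1}\otimes V_j$. For $j<d$, put

$$F_j(x_{>j})=\int f_\rho w_j\,d\mu_1\cdots d\mu_j,\qquad\Sigma_j=E\bigl[yy'w_j(x)w_j(x')^T\bigr]=E\bigl[F_jF_j^T\bigr].$$

The matrix $\Sigma_j$ is positive semidefinite, and its trace is at most 1 by Bessel's inequality. Let $\hat\Sigma_j$ be the symmetrized sample mean, and put $\eta_j=\|\hat\Sigma_j-\Sigma_j\|$. Conditionally on the earlier stages, $E|w_j(x)|^2|w_j(x')|^2\le(rq)^2$. Hence $E\eta_j\le rq/\sqrt M=1/r$.

Let $U_j\subset W_j$ correspond to the $r$ leading eigenvectors of $\hat\Sigma_j$, with $U_j=W_j$ if $\dim W_j\le r$. By Weyl's inequality, every $c$ orthogonal to these eigenvectors satisfies

$$c^*\Sigma_jc\le\kappa_j^2|c|^2,\qquad\kappa_j^2=1/r+2\eta_j.\tag{9}$$

Let $h_0$ be the projection of $f_\rho$ onto $W_d$. Estimate its coefficients by sample means of $yw_d(x)$, and project the estimate onto the unit ball to obtain $h$. This is a tensor train of rank at most $r$, and $E\|h-h_0\|^2\le rq/M\le1/r$.

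Fix a product node $v$. Let $a_j$ be the projection of $v_{\le j}$ onto $U_j$, with $a_0=1$, and put $b_j=a_{j-1}\otimes v_j-a_j\in W_j\ominus U_j$. Then

$$v=\sum_{j<d}b_j\otimes v_{>j}+a_{d-1}\otimes v_d$$

is an orthogonal decomposition. Its last term lies in $W_d$, and the other terms are orthogonal to $W_d$. By (9) and the Cauchy–Schwarz inequality,

$$|\langle f_\rho-h_0,v\rangle|\le\sum_{j<d}\kappa_j\|b_j\|\le\Bigl(\sum_{j<d}\kappa_j^2\Bigr)^{1/2}.$$

The right side does not depend on $v$. Therefore

$$E\sup_v|\langle f_\rho-h,v\rangle|^2\le\frac{6(d-1)}r+\frac2r\le\delta\epsilon^2,$$

and Markov's inequality completes the proof. □
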